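# On the Limits of Step Sizes for Under-Parametrized Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhang, Mokhtari and He showed that Scaled Gradient Descent (ScaledGD) with Nyström initialization factorizes a low-rank positive semidefinite matrix at a quadratic rate. When the factor has too few columns, they state a much slower bound, $O(\frac r\epsilon\log\frac1\epsilon)$ iterations, for a criterion that they call weak optimality. We determine how far this bound can be improved. For predetermined step sizes in $[0,1]$ and $m\times r$ factors in high dimension, the optimal complexity is $\Theta\big((\sqrt r\log^2m/\epsilon)^{1/3}\big)$. The lower bound holds for every schedule, on matrices whose condition number tends to one. The upper bound needs no eigengap. We then show that the endpoint $1$ is a sharp threshold. If steps may exceed $1$ by any fixed amount, then for every $k$ a fixed finite sequence of final steps reduces the dependence on $\epsilon$ to $\epsilon^{-1/k}$.

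## 1 Introduction

A good starting point can change the order of convergence of an optimizer. Li et al. (2025) demonstrated this for the problem

$$\min_{X\in\mathbb R^{m\times r}}\ \tfrac14\|XX^\top-A\|_F^2,\qquad A\succeq0. \tag{1}$$

Started from a Nyström sketch of $A$, ScaledGD (Tong et al., 2021) converges quadratically when $r\ge\operatorname{rank}(A)$.

The under-parametrized case $r<\operatorname{rank}(A)$ is less well understood. Here Li et al. call $X$ *weakly optimal* if $X^\top A^\dagger X=I_r$, a condition that every global minimizer satisfies. Their Theorem 2 considers step sizes $\eta\le1$. It states that $\eta=O(\epsilon/r)$ reaches weak optimality to accuracy $\epsilon$ in $O(\frac r\epsilon\log\frac1\epsilon)$ iterations. They also suggest that a decreasing schedule should do better in practice.

This paper finds how much any schedule can gain. The answer depends sharply on whether steps may exceed $1$; see Table 1.

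**Table 1.** Iteration counts for under-parametrized ScaledGD with Nyström initialization. Our upper bounds omit an additive polylogarithmic term. The range in which Theorems 1 and 2 match is given in Corollary 1. The row marked * concerns distance to a minimizer for $r=1$.

| step sizes | ref. | eigengap | iterations |
|---|---|---|---|
| constant, $O(\epsilon/r)$ | Li et al. (2025), as stated | not needed | $O(\frac r\epsilon\log\frac1\epsilon)$ |
| constant, $1/2$ | Jedra and Shah (2025)* | needed | $\tilde O(\frac{\lambda_1}{\lambda_1-\lambda_2})$ |
| any schedule in $[0,1]$ | **Theorem 1** | worst case | $\Omega((\sqrt r\log^2m/\epsilon)^{1/3})$ |
| explicit schedule in $(0,1]$ | **Theorem 2** | not needed | $O((\sqrt r\log^2m/\epsilon)^{1/3})$ |
| schedule in $(0,\bar\eta)$, any $\bar\eta>1$ | **Theorem 3** | not needed | $O_{k,\bar\eta}((\sqrt r/\epsilon)^{1/k})$, any $k$ |

Our contributions are as follows.

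- **A barrier for all schedules.** For every $T$ step sizes in $[0,1]$, some nearly perfectly conditioned matrix leaves a weak optimality error of order at least $\sqrt r\log^2m/T^3$.
- **A schedule that attains it.** One schedule, depending only on $T$, matches this bound in $T$, $m$ and $r$. It also attains the best possible rate, $\log m/T$, for the objective (1).
- **A sharp threshold at one.** A bounded number of steps slightly longer than $1$ improves the error from $T^{-3}$ to any prescribed power of $1/T$.

**Notation.** We write $\|\cdot\|$ for the spectral norm and $\angle$ for the largest principal angle, which is a metric on subspaces of equal dimension. The letters $c,C$ denote positive absolute constants that may change between occurrences. In the proofs, $T$ always exceeds a sufficiently large constant.

### 1.1 Related works

**Under-parametrized factorization.** Besides Li et al. (2025), the closest work is Jedra and Shah (2025). They prove a linear rate for the same iteration with $r=1$, and treat larger ranks by deflation. Linear rates for other iterations appear in Liu et al. (2015) and Wei et al. (2026). These rates depend on an eigengap. The gap-free rate $\log m/T$ is classical for the power method and subspace iteration (Kuczyński and Woźniakowski, 1992; Musco and Musco, 2015), and our first phase uses the same mechanism. We know of no earlier lower bound for weak optimality.

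**Approximate orthonormality.** After a change of variables, ScaledGD becomes the batch NIC subspace algorithm of Miao and Hua (1998), and weak optimality becomes orthonormality of its iterates. Hua and Chen (2004) discuss this property at convergence. Landing methods (Ablin and Peyré, 2022) control a similar feasibility error for a different update. Our second phase adapts the scaling of Newton's polar iteration by Byers and Xu (2008).

**Long steps and order barriers.** Occasional long steps accelerate gradient descent on convex functions (Grimmer, 2024; Altschuler and Parrilo, 2025). For splitting methods, positive coefficients limit the attainable order (Sheng, 1989; Suzuki, 1991). Our threshold resembles both phenomena. Its proof borrows from geometric control the strategy of showing that a semigroup of motions acts as a group (Jurdjevic and Sussmann, 1972).

## 2 The limits of step sizes in $[0,1]$

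### 2.1 Preliminaries

Let $A=Q\Sigma Q^\top$ be a compact eigendecomposition, with $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_{r_A})$. We assume $1=\lambda_1\ge\dots\ge\lambda_{r_A}=1/\kappa$ and $r<r_A$. ScaledGD with Nyström initialization is

$$X_0=A\Omega,\qquad X_{t+1}=X_t-\eta_t(X_tX_t^\top-A)X_t(X_t^\top X_t)^{-1}, \tag{2}$$

where $\Omega\in\mathbb R^{m\times r}$ has independent $\mathcal N(0,\xi^2)$ entries. A *schedule* is a sequence $\eta_0,\dots,\eta_{T-1}$ fixed in advance. With $A_r$ a best rank-$r$ approximation of $A$, we track

$$E_t=X_t^\top A^\dagger X_t-I_r,\qquad \operatorname{gap}_t=\frac{\|A-X_tX_t^\top\|_F^2-\|A-A_r\|_F^2}{\|A_r\|_F^2}.$$

The weak optimality error of Li et al. is $\|E_t\|_F$. Define $\mathcal Y(Z)=\Sigma Z(Z^\top\Sigma Z)^{-1}$.

**Lemma 1 (Whitening).** *The iterates have the form $X_t=Q\Sigma^{1/2}Z_t$, where $Z_0=\xi\Sigma^{1/2}\Gamma$ for a standard Gaussian matrix $\Gamma$, and*

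$$Z_{t+1}=(1-\eta_t)Z_t+\eta_t\mathcal Y(Z_t). \tag{3}$$

*Moreover $E_t=Z_t^\top Z_t-I$, and with $F_t=\mathcal Y(Z_t)-Z_t$,*

$$E_{t+1}=(1-2\eta_t)E_t+\eta_t^2F_t^\top F_t. \tag{4}$$

*Let $\mathcal U_t=\operatorname{span}Z_t$ and $\alpha_t=\angle(\mathcal U_t,\Sigma\mathcal U_t)$. If $\eta_t\in[0,1]$, then:*

- *$\angle(\mathcal U_t,\mathcal U_{t+1})\le\alpha_t$;*
- *each singular value $s$ of $Z_t$ becomes $(1-\eta_t)s+\eta_t/s$, times a factor in $[1,1/\cos\alpha_t]$.*

In particular, (2) is almost surely well defined for steps in $[0,1]$.

**What weak optimality means.** We have $A-X_tX_t^\top=Q\Sigma^{1/2}(I-Z_tZ_t^\top)\Sigma^{1/2}Q^\top$. Thus $E_t=0$ exactly when the residual is positive semidefinite of rank $r_A-r$, so that $X_t$ gives an exact deflation of $A$.

**On the earlier bound.** The proof of Theorem 2 of Li et al. uses Lemma 10 of their arXiv version. For $r=1$ that lemma asserts $(x^\top Ax)(x^\top A^\dagger x)\le\|x\|^4$ on the range of $A$. By Cauchy–Schwarz, this holds only at eigenvectors. Our proofs do not use that theorem.

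### 2.2 A lower bound for every schedule

**Theorem 1.** *Let $T\ge C$ and $r^2T^{17}\le m\le\exp(T^{1/4})$. Fix any $\xi>0$ and any schedule in $[0,1]^T$. For each statement below, there is an $m\times m$ matrix $A$ with $r_A>r$ and $\kappa=1+\frac{\log m}{4T}$ for which it holds with probability at least $1-1/m$.*

*i) Every eigenvalue of $E_T$ has modulus at least $c\log^2m/T^3$. Hence $\|E_T\|_F\ge c\sqrt r\log^2m/T^3$.*

*ii) $\operatorname{gap}_T\ge c\log m/T$.*

The hard matrices have two distinct nonzero eigenvalues, and the schedule may depend on both. Only their multiplicities are hidden.

**Where the exponent comes from.** The following explanation is informal. If the two eigenvalues differ by $w\approx\log m/T$, the iterate can still be rotating at time $T$, at a speed of order $w$. Treat $F_t^\top F_t$ as a constant $V$ of size $w^2$, and write $E_t=\gamma_tV$. Then (4) becomes

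$$\gamma_{t+1}=(1-2\eta_t)\gamma_t+\eta_t^2=(1-\gamma_t)\eta_t^2+\gamma_t(1-\eta_t)^2. \tag{5}$$

Steps above $1/2$ reverse the sign of the old error, which suggests that errors could be made to cancel. The second form in (5) shows that steps in $[0,1]$ nevertheless preserve $\gamma\in[0,1]$. A schedule that forgets its initial error must also leave $\gamma_T$ at distance $\Omega(1/T)$ from both endpoints. The remaining error is $\Omega(w^2/T)$. Appendix A finds an exact version of this invariant interval for the derivative of the nonlinear dynamics.

### 2.3 A schedule that attains the lower bound

Consider the following four phases, with $T$ steps in total.

- **Phase 1 (alignment).** Take $\lceil T/3\rceil$ steps with $\eta=1$.
- **Phase 2 (rescaling).** Set $b_0=1/a_0=\exp(T^{1/16})$. For $j=0,1,\dots$, as long as $\log(b_j/a_j)>2/T$, take one step with
$$\eta=\frac{a_jb_j}{1+a_jb_j},\quad\text{and set}\quad a_{j+1}=\frac{2\sqrt{a_jb_j}}{1+a_jb_j},\quad b_{j+1}=e^{1/T}\frac{a_j+b_j}{1+a_jb_j}.$$
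- **Phase 3 (smoothing).** Take $\lceil T^{1/4}\rceil$ steps with $\eta=1/2$.
- **Phase 4 (decay).** Use $\eta=\frac12,\frac13,\frac14,\dots$ for the remaining steps.

**Theorem 2.** *Let $\delta\in(0,1)$ and suppose that*

$$T\ge C\log^{32}\big(m\kappa(\xi+\xi^{-1})/\delta\big). \tag{6}$$

*With probability at least $1-\delta$, this schedule gives*

$$\|E_T\|\le\frac{C\log^2(mT/\delta)}{T^3},\qquad \operatorname{gap}_T\le\frac{C\log(mT/\delta)}{T}.$$

The condition number enters only through (6). We have not optimized the exponents $17$ and $32$.

**Corollary 1 (Optimal complexity).** *Let $T_*=(\sqrt r\log^2m/\epsilon)^{1/3}$, and assume $C\log^{32}m\le T_*\le(m/r^2)^{1/17}$. Consider the least $T$ for which some $\xi$ and some schedule in $[0,1]^T$ give $\|E_T\|_F\le\epsilon$ with probability at least $1/2$, for every $A$ with $r_A>r$ and $\kappa\le m$. This least $T$ is $\Theta(T_*)$.*

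## 3 The power of step sizes beyond one

By (4), a step with $\eta>1$ amplifies the existing error. It also lets $\gamma$ leave $[0,1]$ in (5). For example, the steps $\frac12$, $\frac{1+\sqrt{13}}4$ and $1$ send any $\gamma$ to $\frac14$, then to $1$, then to $0$. This cancels the leading term of the error. The next theorem shows that all terms up to any given order can be cancelled at once, for every matrix and every rank.

**Theorem 3.** *For every $\bar\eta>1$ and integer $k\ge1$, there are a finite sequence $\omega$ of step sizes in $(0,\bar\eta)$ and a constant $C_{k,\bar\eta}$, both depending only on $k$ and $\bar\eta$, with the following property. Assume (6) and $T\ge C_{k,\bar\eta}$. Then Phases 1–3 followed by $\omega$ use at most $T$ steps, and with probability at least $1-\delta$ the final error satisfies*

$$\|E\|\le C_{k,\bar\eta}\,T^{-k}.$$

To prove this, we expand $E$ in noncommuting moments of the iterate. The coefficients of the expansion obey a triangular system that extends (5). The next lemma steers any such system to zero.

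**Lemma 2 (Steering).** *Let $\Psi_\eta:\mathbb R^N\to\mathbb R^N$ have coordinates*

$$\Psi_\eta(x)_j=(1-2\eta)x_j+\phi_j(\eta,x_1,\dots,x_{j-1}),$$

*where the $\phi_j$ are polynomials. Assume $\Psi_0=\mathrm{id}$ and $\Psi_\eta(0)=O(\eta^2)$ as $\eta\to0$. For every $\bar\eta>1$, there is a finite sequence in $(0,\bar\eta)$, beginning with $N$ copies of $1/2$, along which the composition of these maps is identically zero.*

**The role of the threshold.** For steps in $[0,1]$, products of the factors $1-2\eta$ lie in $[-1,1]$, so contraction cannot be undone. For any $\bar\eta>1$, these products take every real value. The proof of Lemma 2 turns this into reversibility of the whole system.

## 4 Concluding remarks and discussions

Under-parametrized ScaledGD with Nyström initialization has optimal weak optimality error of order $\sqrt r\log^2m/T^3$ when its steps lie in $[0,1]$. Once steps may exceed $1$, no lower bound that is polynomial in $1/T$ holds.

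**Scope.** Theorem 1 concerns iteration (2) with $\xi$ and the steps chosen in advance. It does not cover line searches, and it is not an oracle lower bound. Indeed, $A\Omega(\Omega^\top A\Omega)^{-1/2}$ is exactly weakly optimal. The thresholds on $T$ and $m$ make our results asymptotic.

**Future directions.** Our proof gives no useful bound on the length of $\omega$. It leaves open whether long steps can achieve complexity $\operatorname{polylog}(1/\epsilon)$. It is also open whether steps in $(0,1/2]$ suffice for Theorem 2.

---

# Supplementary Document

## A Missing proofs for the lower bound

### A.1 Proof of Lemma 1

Put $\Gamma=Q^\top\Omega/\xi$. Substituting $X=Q\Sigma^{1/2}Z$ into (2) gives (3). Since $Z^\top\mathcal Y(Z)=I$, we have $Z_t^\top F_t=-E_t$, which gives (4).

Let $Z_t=US$ be the polar decomposition. Then $\mathcal Y(U)=U+W$, where $U^\top W=0$ and $\|W\|=\tan\alpha_t$. Also $\mathcal Y(Z_t)=(U+W)S^{-1}$. Hence

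$$Z_{t+1}=(U+WD)\hat S,\qquad \hat S=(1-\eta_t)S+\eta_tS^{-1},\qquad D=\eta_tS^{-1}\hat S^{-1}.$$

For $\eta_t\in[0,1]$ we have $0\preceq D\preceq I$. So $\|WD\|\le\tan\alpha_t$, and the singular values of $U+WD$ lie in $[1,1/\cos\alpha_t]$. Both remaining claims follow. ∎

### A.2 A two-dimensional recursion

Fix a schedule in $[0,1]^T$ and a number $w\in[1/T,T^{-3/4}]$. Let the distinct eigenvalues of $\Sigma$ be $\ell_1=1$ and $\ell_2=1/(1+w)$. Let $M_1,M_2$ be the Gram matrices of the corresponding row blocks of $Z$. Then (3) gives

$$M_i^+=R_iM_iR_i,\qquad R_i=(1-\eta)I+\eta\ell_i(\ell_1M_1+\ell_2M_2)^{-1}. \tag{7}$$

We first study (7) for positive scalars $M_i=\mu_i$. Put

$$\beta=\log(\mu_1+\mu_2),\qquad \psi=\log\frac{\mu_1}{\mu_2},\qquad u=\frac{e^\psi}{1+e^\psi},\qquad D=\frac{\eta}{(1-\eta)e^\beta+\eta}\in[0,1].$$

Also put $v=w^2u(1-u)/(1+wu)^2$ and $\chi(\psi)=\log(1+v)$. In these variables (7) reads

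$$e^{\beta^+}=(1-\eta)^2e^\beta+2\eta(1-\eta)+\eta^2e^{\chi(\psi)-\beta},$$

$$\psi^+=\psi+g,\qquad g=2\log\Big(1+\frac{wD}{1+(1-D)wu}\Big).$$

Since $\partial_\beta D=-D(1-D)$ and $w$ is small,

$$wD\le g\le2wD,\qquad |\partial_\psi g|\le w^2D,\qquad |\partial_\beta g|\le3wD. \tag{8}$$

Direct differentiation gives

$$\chi'(\psi)=\frac{w^2u(1-u)(1-(2+w)u)}{(1+wu)(1+(2w+w^2)u)}.$$

Thus $|\chi'|\le w^2$ everywhere, and

$$\chi'(\psi)\ge\tfrac12w^2e^\psi,\qquad \tfrac12\le(\log\chi')'(\psi)\le1\qquad\text{for }\psi\le-3. \tag{9}$$

A tangent vector $(\dot\beta,\dot\psi)$ evolves according to

$$\dot\beta^+=(p-q)\dot\beta+q\chi'(\psi)\dot\psi,\qquad p=\frac{(1-D)^2}{1+D^2v},\quad q=\frac{D^2(1+v)}{1+D^2v}. \tag{10}$$

Here $1-p-q=2D(1-D)/(1+D^2v)\ge0$. Define

$$\theta=1-|p-q|=(1-p-q)+2\min(p,q),\qquad d=\min(D,1-D).$$

Since $v\le1$, we have $d^2/2\le\min(p,q)\le2d^2$. Therefore

$$d/2\le\theta\le4d,\qquad \min(p,q)\ge\theta^2/32. \tag{11}$$

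**Lemma 3 (Sensitivity).** *Along every scalar trajectory and for all $0\le s\le t\le T$,*

$$\frac{\partial(\beta_t,\psi_t)}{\partial(\beta_s,\psi_s)}=\begin{pmatrix}\prod_{j=s}^{t-1}(p_j-q_j)+O(T^{-1/4})&O(T^{-1/2})\\ O(T^{1/4})&1+O(T^{-1/4})\end{pmatrix}.$$

*Proof.* Let $B$ and $P$ be the maxima of $|\dot\beta_j|$ and $|\dot\psi_j|$ over $s\le j\le t$. By (8) and (10),

$$B\le|\dot\beta_s|+Tw^2P,\qquad |\dot\psi_j-\dot\psi_s|\le Tw^2P+3TwB.$$

Since $Tw^2\le T^2w^3\le T^{-1/4}$, these inequalities give $P\le2|\dot\psi_s|+6Tw|\dot\beta_s|$. Unrolling (10) also gives $|\dot\beta_t-\dot\beta_s\prod_j(p_j-q_j)|\le Tw^2P$. Apply these bounds to the two coordinate vectors. ∎

**Lemma 4 (Scalar barrier).** *For every $\bar\beta\in\mathbb R$, some initial point in $[\bar\beta-1,\bar\beta]\times[-2wT-4,-3]$ has $|\beta_T|\ge cw^2/T$.*

*Proof.* By (8), $\psi_t$ is nondecreasing and $\psi_T-\psi_0\le2wT$. By continuity, there is $\bar\psi\in[-2wT-3,-3]$ such that the trajectory from $(\bar\beta,\bar\psi)$ has $\psi_T=-3$. Consider the box $[\bar\beta-1,\bar\beta]\times[\bar\psi-1,\bar\psi]$. We may assume $|\beta_T|\le1/8$ throughout the box, since otherwise we are done.

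**Step 1. The schedule must contract.** By the mean value theorem, $|\partial\beta_T/\partial\beta_0|\le1/4$ at some point of the box. At that point Lemma 3 gives $\prod_t(1-\theta_t)\le1/2$, so $\sum_t\theta_t\ge1/2$.

By Lemma 3 again, each $\beta_t$ varies by at most $2$ over the box. Hence $D_t$ and $1-D_t$ vary by factors of at most $e^2$. By (11), everywhere in the box,

$$\sum_{t<T}\theta_t\ge c_0:=1/128. \tag{12}$$

**Step 2. An invariant cone.** Fix an initial point on the edge $\beta_0=\bar\beta$, and let dots denote derivatives in $\psi_0$. Lemma 3 gives $\dot\psi_t\in[1/2,2]$. Hence $\psi_T\in[-5,-3]$, and (9) applies at all times. Define

$$s_t=\chi'(\psi_t)\dot\psi_t,\qquad x_t=\dot\beta_t,\qquad y_t=s_t-x_t.$$

Then $x_0=0$, $y_0>0$ and $s_T\ge cw^2$.

Suppose $x_t,y_t\ge0$. Then $0\le\dot\beta_t\le w^2\dot\psi_t$, so (8) gives $\dot\psi_{t+1}/\dot\psi_t=1+O(w^2D_t)$. Together with (8) and (9), this yields

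$$wD_t/4\le\log(s_{t+1}/s_t)\le3wD_t. \tag{13}$$

By (10) and $p_t+q_t\le1$,

$$x_{t+1}=p_tx_t+q_ty_t,\qquad y_{t+1}\ge q_tx_t+p_ty_t+(s_{t+1}-s_t). \tag{14}$$

So $x_{t+1},y_{t+1}\ge0$, and (13) and (14) hold at all times by induction. With (11), they show that $z_t=\min(x_t,y_t)$ satisfies

$$z_{t+1}\ge(1-\theta_t)z_t+\theta_t^2s_t/32. \tag{15}$$

**Step 3. We have $z_T\ge cs_T/T$.** Let $t_0$ be the largest index with $\sum_{t=t_0}^{T-1}D_t\ge3$, or $t_0=0$ if there is none. In both cases this sum is at most $4$. By (13), $s_t\ge s_T/2$ for $t\ge t_0$. Put $\Theta=\sum_{t=t_0}^{T-1}\theta_t$.

Suppose first that $\Theta\ge c_0$. Let $\pi_t=\prod_{j=t}^{T-1}(1-\theta_j)$. Then $\sum_{t\ge t_0}\theta_t\pi_{t+1}=1-\pi_{t_0}\ge1-e^{-c_0}$. By (15) and Cauchy–Schwarz,

$$z_T\ge\frac{s_T}{64}\sum_{t\ge t_0}\theta_t^2\pi_{t+1}\ge\frac{(1-e^{-c_0})^2}{64}\cdot\frac{s_T}T.$$

Suppose instead that $\Theta<c_0$. By (12) we have $t_0>0$, so $\sum_{t\ge t_0}D_t\ge3$. By (11), each step with $t\ge t_0$ is of one of two kinds:

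- a *small* step has $D_t\le1/64$, and hence $p_t\ge p_t-q_t=1-\theta_t$;
- a *large* step has $D_t\ge63/64$, and hence $q_t\ge q_t-p_t=1-\theta_t$.

Small steps contribute at most $2\Theta<1$ to $\sum_{t\ge t_0}D_t$. So there are two large steps $t_1<t_2$ with only small steps between them. By (13) and (14), both $y_{t_1+1}$ and $y_{t_2+1}$ are at least $ws_T/16$. Applying (14) to the intervening steps and then to step $t_2$ gives

$$x_{t_2+1}\ge y_{t_1+1}\prod_{t=t_1+1}^{t_2}(1-\theta_t).$$

Now (15) gives $z_T\ge(1-\Theta)ws_T/16$. This is at least $cs_T/T$ because $w\ge1/T$.

We have shown that $\partial\beta_T/\partial\psi_0\ge cw^2/T$ along an edge of length one. One of its endpoints satisfies the claim. ∎

### A.3 Proof of Theorem 1

Take $w=\log m/(4T)$, which lies in $[1/T,T^{-3/4}]$, and $\bar\beta=\log(\xi^2m/2)$. For part i), use the scalar trajectory from Lemma 4. For part ii), use the one starting at $(\bar\beta,-2wT-3)$. Denote the chosen trajectory by $(\mu_{1,t},\mu_{2,t})$.

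**The matrix.** Let $A$ have eigenvalue $\ell_i$ with multiplicity $n_i=\lfloor\mu_{i,0}/(\xi^2\ell_i)\rfloor$, and all other eigenvalues zero. This is possible because $n_1+n_2\le(1+w)m/2\le m$. Since $e^{-2wT}=m^{-1/2}$, both multiplicities are at least $c\sqrt m>r$.

Write $M_{i,t}=\mu_{i,t}(I+P_{i,t})$ and $e_t=\max_i\|P_{i,t}\|$. By Lemma 8(i), with probability at least $1-1/m$,

$$e_0\le C\sqrt{r+\log m}\;m^{-1/4}\le T^{-4}.$$

**Tracking the scalar trajectory.** In (7), $R_i$ equals its scalar counterpart times

$$(1-\tau_i)I+\tau_i\big(I+\tau P_1+(1-\tau)P_2\big)^{-1}$$

for some $\tau,\tau_i\in[0,1]$. Hence, while $e_t\le1/2$,

$$P_{i,t+1}=\sum_{j=1}^2(J_t)_{ij}P_{j,t}+O(e_t^2),$$

with an absolute constant. The coefficients are scalars that do not depend on $r$. Taking $r=1$ identifies $J_t$ as the Jacobian of the scalar recursion in the coordinates $(\log\mu_1,\log\mu_2)$.

The change from these coordinates to $(\beta,\psi)$ and its inverse have bounded derivatives. By Lemma 3, all products $J_{t-1}\cdots J_s$ are therefore $O(T^{1/4})$. So $e_t\le CT^{1/4}(e_0+\sum_{s<t}e_s^2)$, and induction gives $e_T\le CT^{-15/4}$.

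**Part i).** We have $I+E_T=M_{1,T}+M_{2,T}=e^{\beta_T}(I+O(T^{-15/4}))$, while $|\beta_T|\ge cw^2/T\ge cT^{-3}$. So every eigenvalue of $E_T$ has modulus at least $cw^2/T$.

**Part ii).** Here $\psi_T\le-3$, so $M_1\preceq\ell_2M_2$ at time $T$. Let $G=X_T^\top X_T=M_1+\ell_2M_2$ and $V=X_TG^{-1/2}$. Then

$$V^\top AV=G^{-1/2}(M_1+\ell_2^2M_2)G^{-1/2}\preceq\tfrac{1+\ell_2}2I.$$

Also $\|A-X_TX_T^\top\|_F^2\ge\|A\|_F^2-\|V^\top AV\|_F^2$ and $\|A_r\|_F^2=r$. Thus $\operatorname{gap}_T\ge1-(\frac{1+\ell_2}2)^2\ge w/4$. ∎

## B Missing proofs for the upper bound

### B.1 A local model without an eigengap

For $0<w\le c$, form $\tilde\Sigma$ from $\Sigma$ by replacing every eigenvalue in $[e^{-w}\lambda_r,e^w\lambda_r]$ with $\lambda_r$. Then $\Sigma=J\tilde\Sigma$ for a diagonal $J$ with $e^{-w}I\preceq J\preceq e^wI$.

A *$w$-anchor* is a subspace $\mathcal U_*$ spanned by $r$ leading eigenvectors of $\tilde\Sigma$. Let $U_*$ and $U_\perp$ be orthonormal bases of an anchor and of its orthogonal complement. In these bases $\tilde\Sigma$ is block diagonal, with blocks $\tilde\Sigma_1\succeq\lambda_rI$ and $\tilde\Sigma_2\preceq\lambda_rI$. So the map $\mathcal C(K)=\tilde\Sigma_2K\tilde\Sigma_1^{-1}$ does not increase the spectral norm.

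For $\Delta=U_*\Delta_1+U_\perp\Delta_2$, define

$$|\Delta|=\max(\|\Delta_1\|,\|\Delta_2\|),\qquad \mathcal M\Delta=-U_*\Delta_1^\top+U_\perp\mathcal C(\Delta_2).$$

Then $|\Delta|\le\|\Delta\|\le\sqrt2|\Delta|$ and $|\mathcal M\Delta|\le|\Delta|$.

**Lemma 5.** *i) If $\varphi=\angle(\mathcal U,\mathcal U_*)<\pi/2$, then $\angle(\mathcal U,\Sigma\mathcal U)\le2\varphi+2w$.*

*ii) On $|\Delta|\le c$, the map $\Delta\mapsto\mathcal Y(U_*+\Delta)$ is $C$-Lipschitz. For a fixed matrix $H$ with $|H|\le2w$,*

$$\mathcal Y(U_*+\Delta)=U_*+H+\mathcal M\Delta+O\big((w+|\Delta|)^2\big).$$

*Proof.* i) The subspace $\mathcal U$ is the graph over $\mathcal U_*$ of a matrix $K$ with $\|K\|=\tan\varphi$. Then $\tilde\Sigma\mathcal U$ is the graph of $\mathcal C(K)$, so its angle to $\mathcal U_*$ is at most $\varphi$. Multiplication by $J$ moves any subspace by at most $\arcsin\|J-I\|\le2w$. Apply the triangle inequality.

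ii) Let $Z=U_*+\Delta$. The matrix $N=U_*+U_\perp\mathcal C(\Delta_2(I+\Delta_1)^{-1})$ has the same column space as $\tilde\Sigma Z$. Hence $\mathcal Y(Z)=JN(Z^\top JN)^{-1}$. All factors here are bounded and Lipschitz with absolute constants, and $Z^\top JN$ is close to $I$. Up to errors $O((w+|\Delta|)^2)$,

$$JN=JU_*+U_\perp\mathcal C(\Delta_2),\qquad Z^\top JN=I+\Delta_1^\top+U_*^\top(J-I)U_*.$$

Expanding the inverse proves the claim with $H=U_\perp U_\perp^\top(J-I)U_*$. ∎

### B.2 Analysis of the four phases

Split $\Gamma$ into its first $r$ rows $\Gamma_1$ and the remaining rows $\Gamma_2$. Split $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$ in the same way. By Markov's inequality and Lemma 8(ii), there is $\Lambda=C\log(mT/\delta)$ such that, with probability at least $1-\delta$,

$$\max\big(\|\Gamma\|_F,\ \|\Gamma_1^{-1}\|,\ T\|\Gamma_2\Gamma_1^{-1}\|_F\big)\le e^\Lambda.$$

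We work on this event from now on. By (6), we may assume that $\Lambda^2+\log\kappa+|\log\xi|$ is at most a sufficiently small constant times $T^{1/16}$. Set $w=\Lambda/\lceil T/3\rceil$, so that $1/T\le w\le T^{-15/16}$.

**Lemma 6 (Phases 1 and 2).** *Phase 2 has $O(\log T)$ steps. At its end, $|Z-U_*|\le CwT^{1/8}$ for an orthonormal basis $U_*$ of some $w$-anchor.*

*Proof.* **Step 1. Subspaces in Phase 1.** Here $\mathcal U_t$ is spanned by $\binom I{K_t}$, where

$$K_t=\Sigma_2^{t+1/2}\Gamma_2\Gamma_1^{-1}\Sigma_1^{-t-1/2}.$$

Let $t\ge C\Lambda$, and round $\Sigma$ with width $\Lambda/t$. Set to zero each entry of $K_t$ for which the two corresponding eigenvalues are not both in the rounding interval. The graph of the resulting matrix is a $(\Lambda/t)$-anchor. The removed entries have Frobenius norm at most $e^{-\Lambda}\|\Gamma_2\Gamma_1^{-1}\|_F\le1/T$. So $\mathcal U_t$ is within angle $\Lambda/t$ of this anchor, and Lemma 5 gives $\alpha_t\le4\Lambda/t$.

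For earlier times we use a cruder bound. With $N=K_t^\top\Sigma_2K_t$,

$$\mathcal Y\binom I{K_t}=\binom I{K_{t+1}}\big(I-N(\Sigma_1+N)^{-1}\big).$$

The last factor has norm at most $1+\|K_t\|^2$. Passing to an orthonormal basis $U$ of $\mathcal U_t$ costs a further factor $(1+\|K_t\|^2)^{1/2}$. Hence $1/\cos\alpha_t=\|\mathcal Y(U)\|\le(1+e^{2\Lambda})^2$.

**Step 2. Singular values in Phase 1.** The two bounds on $\alpha_t$ give

$$\sum_t\log(1/\cos\alpha_t)\le C\Lambda^2+\sum_{t\ge C\Lambda}C\Lambda^2/t^2\le C\Lambda^2.$$

The singular values of $Z_0$ lie in $[\xi\kappa^{-1/2}e^{-\Lambda},\xi e^\Lambda]$. By Lemma 1, a unit step inverts them up to a factor of at most $1/\cos\alpha_t$. They therefore lie in $[a_0,b_0]$ at the end of Phase 1.

**Step 3. Phase 2.** The numbers $L_j=\log(b_j/a_j)$ satisfy $L_0=2T^{1/16}$ and

$$L_{j+1}=\log\cosh(L_j/2)+1/T\le\min(L_j/2,\,L_j^2/8)+1/T.$$

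So the phase has $n\le\frac1{16}\log_2T+\log_2\log T+C$ steps, and $3^n\le CT^{1/8}$.

Let $\varphi_t$ be the angle between $\mathcal U_t$ and the anchor obtained at the end of Phase 1. Initially $\varphi_t\le w$. Lemmas 1 and 5 give $\varphi_{t+1}+w\le3(\varphi_t+w)$. Throughout the phase we thus have $\varphi_t,\alpha_t\le CwT^{1/8}$, and in particular $1/\cos\alpha_t\le e^{1/T}$.

The map $s\mapsto(s+a_jb_j/s)/(1+a_jb_j)$ fixes $1$ and sends $[a_j,b_j]$ onto $[a_{j+1},e^{-1/T}b_{j+1}]$. By Lemma 1 and induction, $[a_j,b_j]$ contains $1$ and all the current singular values. At the end, the polar decomposition $Z=US$ has $\|S-I\|\le3/T$. Finally, choose $U_*$ with $\|U-U_*\|\le\varphi_t$. ∎

**Lemma 7 (Phases 3 and 4).** *Throughout these phases, $|Z_t-U_*|\le\rho:=CwT^{1/4}$. Throughout Phase 4, $\|F_t\|\le Cw$.*

*Proof.* Let $\Delta_t=Z_t-U_*$. The step sizes in these phases sum to at most $CT^{1/4}$. While $|\Delta_t|\le\sqrt w$, Lemma 5 gives $|\Delta_{t+1}|\le|\Delta_t|+C\eta_tw$. Since $\rho\le\sqrt w$, induction proves the first claim.

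Put $R_t=H+(\mathcal M-I)\Delta_t$. Then $F_t=R_t+O(\rho^2)$, and

$$R_{t+1}=\big((1-\eta_t)I+\eta_t\mathcal M\big)R_t+O(\eta_t\rho^2).$$

The linear maps in this recursion do not increase $|\cdot|$. The remainders therefore contribute at most $CT^{1/4}\rho^2\le Cw$ in total, and $H$ contributes at most $2w$.

It remains to propagate the term $(\mathcal M-I)\Delta$ present at the start of Phase 3. The usual binomial estimate for averaged contractions gives

$$\Big|\Big(\frac{I+\mathcal M}2\Big)^n(\mathcal M-I)\Delta\Big|\le2^{-n}\sum_j\Big|\binom nj-\binom n{j-1}\Big|\,|\Delta|\le\frac{2|\Delta|}{\sqrt n}.$$

For $n=\lceil T^{1/4}\rceil$ this is at most $Cw$, by Lemma 6. ∎

### B.3 Proofs of Theorem 2 and Corollary 1

Index Phase 4 by $j=0,1,\dots$, and let $f=Cw$ bound $\|F_t\|$ there. By (4),

$$\|E_{(j+1)}\|\le\frac j{j+2}\|E_{(j)}\|+\frac{f^2}{(j+2)^2}.$$

Induction gives $\|E_{(j)}\|\le f^2/(j+1)$ for $j\ge1$, and (4) also gives $E_{(j)}\succeq0$. The phase has at least $T/2$ steps, so $\|E_T\|\le Cw^2/T$.

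For the objective, let $G=X_T^\top X_T$ and $P=U_*^\top Z_T$. Then $G\succeq e^{-w}P^\top\tilde\Sigma_1P$ and $P^\top P\succeq(1-\rho^2)I$. Hence $\lambda_i(G)\ge(1-Cw)\lambda_i$ for $i\le r$. Since $X_TX_T^\top\preceq(1+\|E_T\|)A$, we also have $\operatorname{tr}(X_T^\top AX_T)\ge\|G\|_F^2/(1+\|E_T\|)$. Therefore

$$\|A-X_TX_T^\top\|_F^2=\|A\|_F^2-2\operatorname{tr}(X_T^\top AX_T)+\|G\|_F^2\le\|A\|_F^2-(1-Cw)\|A_r\|_F^2.$$

This proves Theorem 2.

For the upper bound in Corollary 1, take $\xi=1$, $\delta=1/2$ and $T=\lceil CT_*\rceil$, and use $\|E_T\|_F\le\sqrt r\|E_T\|$. For the lower bound, pad any schedule of length at most $cT_*$ with zero steps to length $\lfloor cT_*\rfloor$, and apply Theorem 1. ∎

## C Missing proofs for step sizes beyond one

### C.1 Proof of Lemma 2

A *word* is a finite sequence in $\mathcal J=(0,\bar\eta)\setminus\{1/2\}$, acting by composition. Its *slope* is the product of its factors $1-2\eta$. By triangularity, a word acts on the first $n$ coordinates for each $n$. When those are fixed, it acts on coordinate $n+1$ by an affine bijection with that slope.

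The map $\Psi_1$ has a fixed point $x^*$, defined recursively by $2x_j^*=\phi_j(1,x^*_{<j})$. Let $\mathcal O_n\subset\mathbb R^n$ be the set of points reachable from $x^*_{\le n}$ by words. We prove two statements by induction on $n$:

- (a) $\mathcal O_n$ is a smooth embedded submanifold that is closed in $\mathbb R^n$.
- (b) For every $x\in\mathcal O_n$ and every $a\ne0$, some word of slope $a$ sends $x$ to $x^*_{\le n}$.

For $n=0$, statement (b) says that every nonzero slope occurs. This holds because single steps have all slopes in $(1-2\bar\eta,1)\setminus\{0\}$, and $1-2\bar\eta<-1$.

**Step 1. The loops form a group.** Assume (a) and (b) for $n$. Words that fix $x^*_{\le n}$ act on $y=x_{n+1}-x^*_{n+1}$ by a semigroup $\mathcal K$ of affine maps. By (b), every nonzero slope occurs in $\mathcal K$. The step $\eta=1$ gives the map $\iota(y)=-y$ in $\mathcal K$.

Given $g\in\mathcal K$, choose $g'\in\mathcal K$ of reciprocal slope. Then $t=g'g$ is a translation, so $\iota t\iota=t^{-1}$. Hence $g^{-1}=\iota t\iota g'$ lies in $\mathcal K$, and $\mathcal K$ is a group.

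**Step 2. Suppose some $g\in\mathcal K$ has $g(0)\ne0$.** Then $g\iota g^{-1}\iota$ is the translation by $2g(0)$. Conjugating it by elements of all slopes shows that $\mathcal K$ contains every translation. So $\mathcal O_{n+1}=\mathcal O_n\times\mathbb R$, which gives (a). For (b), return the first $n$ coordinates by a word of slope $a$, and then translate the last one.

**Step 3. Suppose every $g\in\mathcal K$ fixes $0$.** Take a point of $\mathcal O_{n+1}$ and a word that returns its first $n$ coordinates to $x^*_{\le n}$. Reaching the point and then applying this word gives an element of $\mathcal K$. So the word returns all $n+1$ coordinates, which proves (b). Since words are injective, it also shows that $\mathcal O_{n+1}$ is the graph of a function $s$ on $\mathcal O_n$.

We check that $s$ is smooth. The countably many smooth maps $\mathcal J^l\to\mathcal O_n$ that send a word to its endpoint cover $\mathcal O_n$. By Sard's theorem, one of them is a submersion at some point. A local right inverse then shows that $s$ is smooth on a nonempty open set.

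By (b), any given point of $\mathcal O_n$ is sent into this open set by some word $g$. Invariance of the graph gives $s(g(x))=a\,s(x)+\phi_g(x)$, with $a\ne0$ and $\phi_g$ a polynomial. So $s$ is smooth near the given point too. This proves (a) and completes the induction.

**Step 4. Reaching zero.** Being closed, $\mathcal O_N$ is invariant under $\Psi_{1/2}$. By triangularity, $\Psi_{1/2}^N$ is a constant map. Its value $x^\circ$ therefore lies in $\mathcal O_N$.

Now consider the differential equation

$$\dot x_j=-2x_j+\partial_\eta\phi_j(0,x_{<j}),\qquad j=1,\dots,N.$$

The last term vanishes at $x_{<j}=0$, because $\Psi_\eta(0)=O(\eta^2)$. By induction on $j$, every solution exists for all positive times and tends to $0$. Since $\Psi_0=\mathrm{id}$, the maps $\Psi_\eta$ form a consistent one-step method for this equation. Hence $\Psi_{\tau/l}^{\,l}$ converges to the time-$\tau$ flow as $l\to\infty$. Closedness of $\mathcal O_N$ now gives $0\in\mathcal O_N$.

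The required sequence consists of $N$ steps of size $1/2$, then a word from $x^\circ$ to $x^*$, then a word from $x^*$ to $0$. ∎

### C.2 Proof of Theorem 3

In this proof, constants may depend on $k$ and $\bar\eta$. Put $\nu=T^{-1/8}$.

**Step 1. The coefficient dynamics.** Suppose first that $\Sigma$ is a multiple of $I+L$, and put $M_j=Z^\top L^jZ$. A step gives $Z^+=Za+LZb$, where $b=\eta(M_0+M_1)^{-1}$ and $a=(1-\eta)I+b$. Thus

$$M_j^+=aM_ja+aM_{j+1}b+bM_{j+1}a+bM_{j+2}b. \tag{16}$$

Now regard $M_1,M_2,\dots$ as noncommuting symbols, and give $M_j$ weight $j$. Work with real polynomials in these symbols, modulo monomials of weight at least $8k$. Let $\mathcal H$ be the finite-dimensional space of such polynomials without constant term.

Given $h\in\mathcal H$, substitute $M_0=1+h$ in (16) and expand the inverse as a geometric series. The constant term of $a$ is $1$. So for $j\ge1$, $M_j^+$ equals $M_j$ plus terms of higher weight. The equation

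$$h^+(M_1^+,M_2^+,\dots)=M_0^+-1 \tag{17}$$

can therefore be solved uniquely for $h^+\in\mathcal H$, one weight at a time. Define $\Psi_\eta(h)=h^+$.

Let $h_j$ be the part of $h$ of weight $j$. At weight $j$ in (17), it enters only through $aM_0a$. There $M_0$ contributes $h_j$, and each factor $a$ contributes $-\eta h_j$. So $h_j^+$ equals $(1-2\eta)h_j$ plus a polynomial in $\eta$ and the coefficients of lower weight.

Clearly $\Psi_0=\mathrm{id}$. Expanding (16) gives $M_0^+-1=(1-2\eta)h+O(\eta^2)$, so $\Psi_\eta(0)=O(\eta^2)$. Order the monomials by weight and apply Lemma 2 with $N=\dim\mathcal H\ge8k-1$. Call the resulting sequence $\omega$.

**Step 2. A narrow spectrum.** Return to matrices of any size, and assume $\|L\|\le\nu$ and $\|E\|\le\nu$. A monomial of weight $j$ evaluates to a matrix of norm $O(\nu^j)$.

Run $\omega$ on the matrices and, in parallel, on $\mathcal H$ starting from $h=0$. Let $e=E-h(M_1,M_2,\dots)$, which is initially $O(\nu)$. Replacing $I+h(M)$ by $I+h(M)+e$ in (16) changes $M_0^+$ by $(1-2\eta)e+O(\nu\|e\|)$. It changes each $M_j^+$ with $j\ge1$ by $O(\nu\|e\|)$. Truncation costs $O(\nu^{8k})$. By (17),

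$$e^+=(1-2\eta)e+O(\nu\|e\|+\nu^{8k}).$$

The first $N$ steps of $\omega$ equal $1/2$, so they bring $e$ down to $O(\nu^{8k})$. The remaining steps keep it at that order and end with $h=0$. The final error is thus $O(\nu^{8k})=O(T^{-k})$.

**Step 3. Phase 3 isolates a narrow spectrum.** Now let $\Sigma$ be arbitrary. By Lemmas 5 and 7, both $Z$ and $Y=\mathcal Y(Z)$ are within $C\rho$ of $U_*$ during Phase 3, where $w\le\rho\le T^{-1/2}$. Put $G=Z^\top\Sigma Z$ and $S=\Sigma-\Sigma ZG^{-1}Z^\top\Sigma$. We claim that

$$G\succeq(1-C\rho)\lambda_rI,\qquad 0\preceq S\preceq(1+C\rho)\lambda_rI. \tag{18}$$

The first bound follows from $\tilde\Sigma_1\succeq\lambda_rI$. For the second, use $x^\top Sx=\min_v(x-Zv)^\top\Sigma(x-Zv)$ and take $v=(U_*^\top Z)^{-1}U_*^\top x$. Then $x-Zv$ is orthogonal to $U_*$ and has norm at most $(1+C\rho)\|x\|$. Now apply $\tilde\Sigma_2\preceq\lambda_rI$.

Call an index $i$ *low* if $\lambda_i<(1-\nu)\lambda_r$, *high* if $\lambda_i>(1+\nu)\lambda_r$, and *central* otherwise. Let $\mathbf e_i$ be the $i$th coordinate vector, and put $z_i=Z^\top\mathbf e_i$ and $y_i=Zz_i-\mathbf e_i$. The identities $Y^\top Z=I$ and $SZ=0$ give

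$$Y^\top\mathbf e_i=z_i-Y^\top y_i,\qquad Yz_i=\mathbf e_i+Sy_i/\lambda_i.$$

A step with $\eta=1/2$ therefore satisfies the exact recursions

$$z_i^+=\tfrac12(I+\lambda_iG^{-1})z_i,\qquad y_i^+=\tfrac12\big(I-Z^+Y^\top+S/\lambda_i\big)y_i.$$

We have $\|I-Z^+Y^\top\|\le1+C\rho$. By (18), each step multiplies $\|z_i\|$ for low $i$, and $\|y_i\|$ for high $i$, by at most $1-\nu/4$.

Let $Z_h,Z_c,Z_l$ be the high, central and low row blocks at the end of Phase 3. Since $\log m\le T^{1/16}$,

$$\|Z_l\|+\|Z_hZ_h^\top-I\|+\|Z_cZ_h^\top\|\le C\sqrt m\,e^{-T^{1/8}/4}\le\zeta:=e^{-T^{1/8}/5}.$$

**Step 4. Reduction to Step 2.** Define $\hat Z$ by the blocks

$$\hat Z_h=(Z_hZ_h^\top)^{-1/2}Z_h,\qquad \hat Z_c=Z_c(I-\hat Z_h^\top\hat Z_h),\qquad \hat Z_l=0,$$

omitting any empty block. Then $\|Z-\hat Z\|\le C\zeta$. Iteration (3) commutes with right multiplication by orthogonal matrices. After such a multiplication,

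$$\hat Z=\begin{pmatrix}I&0\\0&Z'\\0&0\end{pmatrix},\qquad \|Z'^\top Z'-I\|\le C\rho\le\nu.$$

Iteration (3) preserves this form. It acts on $Z'$ by the same rule, with the central block of $\Sigma$. That block equals $\lambda_r(I+L)$ with $\|L\|\le\nu$. By Step 2, running $\omega$ from $\hat Z$ gives error $O(T^{-k})$.

The length of $\omega$ is fixed. By Lemma 5, the trajectories from $Z$ and from $\hat Z$ both stay within $O(\rho)$ of $U_*$, where $\mathcal Y$ is $C$-Lipschitz. Their endpoints therefore differ by $O(\zeta)=O(T^{-k})$. Phases 1–3 take at most $T/2$ steps, so the total is at most $T$ once $T\ge C_{k,\bar\eta}$. ∎

## D Other useful lemmas

**Lemma 8.** *Let $\Gamma$ be an $n\times r$ matrix of independent standard Gaussians, with $n\ge r$.*

*i) (Davidson and Szarek, 2001.) For every $t>0$, with probability at least $1-2e^{-t^2/2}$, all singular values of $\Gamma$ lie within $\sqrt r+t$ of $\sqrt n$.*

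*ii) (Sankar et al., 2006.) If $n=r$, then $\mathbb P(\|\Gamma^{-1}\|\ge x)\le2.35\sqrt r/x$ for every $x>0$.*
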